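\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Zn}{\mathcal{Z}_n}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{How much can a random threshold improve the Lynden-Bell
estimator of the tail index?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
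\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We consider data with tail index $\gamma_1$, randomly right-truncated
by a power-tailed variable with tail index $\gamma_2$. We study the smallest
error of the Lynden-Bell integral estimator over all numbers $k\leq K$ of upper
order statistics. This is a lower bound for every rule that selects $k\leq K$,
even one that knows $\gamma_1$. We assume a von Mises type second-order
condition, and that $K\rightarrow\infty$ slowly enough for the bias not to
dominate. If $\gamma_1<\gamma_2$, the smallest error has order $K^{-3/2}$, with
a limit law given by a local time. If $\gamma_1>\gamma_2$, the estimator meets
the true value at a stochastically bounded number of thresholds, and no choice
of $k$ is asymptotically better than $k=K$. If $\gamma_1=\gamma_2$, the exponent
of the smallest error stays random in the limit: it is $\max(1,3g)/2$, where $g$
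is the last zero in $[0,1]$ of integrated Brownian motion. In this setting, a
random $k\leq K$ can therefore give the rate $\sqrt K$ if and only if
$\gamma_1<\gamma_2$.

\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random
variables (rv's) with continuous distribution functions (df's) $\bF$ and $\bG$.
Their tails $\overline\bF$ and $\overline\bG$ are regularly varying with indices
$-1/\gamma_1$ and $-1/\gamma_2$. Under random right truncation, a copy of the
pair is recorded only on the event $\mathbf X\leq\mathbf Y$, whose probability
is denoted by $p$. We condition on the number $n$ of recorded pairs and let
$n\rightarrow\infty$. The data $(X_i,Y_i)$, $1\leq i\leq n$, are then
independent and identically distributed. The df $F$ of $X_1$ satisfies
$dF=p^{-1}\overline\bG\,d\bF$, and
$C(x):=\bP(X_1\leq x\leq Y_1)=p^{-1}\bF(x)\overline\bG(x)$. We put
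\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad
\alpha:=\frac{\gamma}{\gamma_1},\qquad\beta:=\frac{\gamma}{\gamma_2}=1-\alpha .
\]
Thus $\gamma$ is the tail index of $F$, and $\gamma_1<\gamma_2$ means
$\alpha>1/2$.\medskip

\noindent With $C_n(x):=n^{-1}\sum_i\one(X_i\leq x\leq Y_i)$, the estimator of
$\bF$ due to Lynden-Bell (1971) is
$\bF_n(x):=\prod_{X_i>x}\{1-1/(nC_n(X_i))\}$. It leads to the following version
of the estimator of Hill (1975):
\[
\hg(x):=\frac{1}{n\overline\bF_n(x)}\sum_{i=1}^n\one(X_i>x)
\frac{\bF_n(X_i)}{C_n(X_i)}\log\frac{X_i}{x},\qquad\hg_k:=\hg(X_{n-k:n}),
\]
where $X_{1:n}\leq\dots\leq X_{n:n}$ are the order statistics and $x<X_{n:n}$.
The first estimator of $\gamma_1$, by Gardes and Stupfler (2015), combined Hill
estimators of $\gamma$ and $\gamma_2$. Worms and Worms (2016) introduced
$\hg(x)$ and proved its asymptotic normality for deterministic thresholds.
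Benchaira et al.\ (2016) treated the analogue of $\hg_k$ built on the estimator
of Woodroofe (1985), and Mancer et al.\ (2021) treated a semiparametric version.
Haouas et al.\ (2016) showed that $\sqrt k(\hg_k-\gamma_1)$ is asymptotically
normal with variance
\[
\sigma^2:=\gamma^2(\alpha^2+\beta^2)/(\alpha-\beta)^3,
\]
under second-order conditions and the additional requirement
\begin{equation}
k^{1+\gamma_1/(2\gamma)}/n\rightarrow0.\label{add}
\end{equation}
The last four papers assume $\gamma_1<\gamma_2$, a restriction that Worms and
Worms suspected to be unavoidable.\medskip

\noindent In the theorem of Haouas et al.\ the threshold is random, but $k$ is
fixed once $n$ is given. In their simulations, $k$ is computed from the sample
by the algorithm of Reiss and Thomas (2007). Such a choice may change the limit
law, as Drees et al.\ (2020) showed for another rule with complete data; see
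Belzile and Davison (2026) for a review of selection rules. We ask how much
this further randomness can gain, and whether it can lift the restriction
$\gamma_1<\gamma_2$. For an integer sequence $K=K_n$, define
\[
\En:=\min_{1\leq k\leq K}|\hg_k-\gamma_1|,\qquad
\Zn:=\#\{x\in[X_{n-K:n},X_{n:n}):\hg(x)=\gamma_1\}.
\]
Every random $\widehat k\leq K$ satisfies $|\hg_{\widehat k}-\gamma_1|\geq\En$,
with equality for an oracle who knows $\gamma_1$. The rv $\Zn$ counts the
thresholds at which the estimator of Worms and Worms is exact. We find that both
quantities change abruptly at $\gamma_1=\gamma_2$. Limit theorems for a
prescribed $k$ do not determine them, and for $\gamma_1\leq\gamma_2$ weak
approximations do not suffice either, because $\En$ can be much smaller than one
step of the sequence $\hg_k$.\medskip

\noindent We know of no earlier result on $\En$ or $\Zn$ under truncation. For
complete data, Drees et al.\ (2000) studied the time that the Hill plot spends
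near the true value, on the scale of its standard error. Burridge and Guerre
(1996) related the level crossings of a random walk to Brownian local time. Our
three regimes resemble those of the zeros of the elephant random walk (Coletti
and Papageorgiou, 2021; Bertoin, 2022; Fang, 2024), whose critical count is also
decided near the last zero. Stable limits, like the one in our third regime, are
familiar for inverse probability weights of infinite variance (Ma and Wang,
2020).\medskip

\noindent Section \ref{sec2} states the results, Section \ref{sec3} applies them
to Burr's model, and Section \ref{sec4} contains the proofs.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $\mathbb U_\bF$ and $\mathbb U_F$ be the tail quantile functions
of $\bF$ and $F$, that is, $\mathbb U_\bF(t):=\bF^{\leftarrow}(1-1/t)$. We always
suppose that $K\rightarrow\infty$ and $K/n\rightarrow0$. Our conditions on the
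model are the following.

\begin{itemize}
\item[{[A1]}] $\mathbb U_\bF$ is continuously differentiable near infinity, and
$\bA(t):=t\mathbb U_\bF'(t)/\mathbb U_\bF(t)-\gamma_1$ satisfies
$t^\rho\bA(t)\rightarrow a$ for some $\rho>0$ and $a\in\mathbb R$.
\item[{[A2]}] $y^{1/\gamma_2}\overline\bG(y)$ has a finite positive limit as
$y\rightarrow\infty$.
\end{itemize}

\noindent For $a\neq0$, [A1] is the differentiable form of the second-order
condition with parameter $-\rho$. The Pareto, generalized Pareto, Fr\'echet and
Burr laws satisfy both conditions. Put
\[
b(s):=\overline\bF(\mathbb U_F(n/s)),
\]
which is asymptotic to a constant multiple of $(s/n)^\alpha$ as
$s/n\rightarrow0$. The next condition keeps the bias from dominating.

\begin{itemize}
\item[{[A3]}] $K^{\min(\alpha,1/2)}\,b(K)^\rho\rightarrow\lambda\in[0,\infty)$.
\end{itemize}

\noindent There is one theorem for each sign of $\gamma_1-\gamma_2$. Let $\bW$
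be a standard Wiener process. For $\gamma_1<\gamma_2$ define
\[
\bV(t):=\int_0^t\Big(\frac tv\Big)^{\beta}\Big(\alpha\log\frac tv-1\Big)d\bW(v)
+\frac{a\lambda}{\gamma(1+\rho)}\,t^{1+\alpha\rho}.
\]
This is a continuous semimartingale with quadratic variation $t$. Its local time
at zero is $L_t:=\lim_{h\downarrow0}(2h)^{-1}\int_0^t\one(|\bV(v)|\leq h)\,dv$.

\begin{theorem}\label{T1}
Assume {\rm[A1]--[A3]} with $\gamma_1<\gamma_2$. Then $0<L_1<\infty$ almost
surely, $\Zn/\sqrt K\toD L_1$ and, for every $y>0$,
\[
\bP\big(K^{3/2}\En>y\big)\rightarrow
\bE\exp\Big\{-\frac{2y}{\gamma}\int_0^1t\,dL_t\Big\}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm[A1]--[A3]} with $\gamma_1=\gamma_2$. Let $g$ be the last zero in
$[0,1]$ of $\bJ(t):=\int_0^t\bW(v)\,dv$. Then
\[
\frac{\log(1+\Zn)}{\log K}\toD\frac g2,\qquad
-\frac{\log\En}{\log K}\toD\frac{\max(1,3g)}2 .
\]
Moreover, $\bP(\sqrt K\,\En>y)\rightarrow\bP(g<1/3)\in(0,1)$ for every $y>0$.
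\end{theorem}

\noindent Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process.
For $\gamma_1>\gamma_2$ put
\[
\xi:=\lim_{s\rightarrow\infty}\Big(\sum_{\Gamma_i\leq s}\Gamma_i^{-\beta}
-\frac{s^\alpha}{\alpha}\Big).
\]
This rv is centered and stable with index $1/\beta\in(1,2)$, totally skewed to
the right. Its law is continuous and $\bP(\xi>0)=\alpha$ (Bertoin, 1996, Chapter
VIII).

\begin{theorem}\label{T3}
Assume {\rm[A1]} and {\rm[A2]} with $\gamma_1>\gamma_2$.

\noindent{\rm(i)} Under {\rm[A3]},
\[
\Zn=O_\bP(1),\qquad\frac{K^\alpha}{\log K}\,\En\toD\alpha\gamma|\xi|,\qquad
\frac{\En}{|\hg_K-\gamma_1|}\toP1 .
\]
{\rm(ii)} Suppose instead that $a\neq0$ and $K/k_\ast\rightarrow\infty$, where
$k_\ast:=\{n^{\rho}(\log n)^{1/\alpha}\}^{1/(1+\rho)}$. Put
$v_n:=\{b(1)\log n\}^{\rho/(1+\rho)}$, which has order
$(n^{-\alpha}\log n)^{\rho/(1+\rho)}$. Then
\[
\En/v_n\toD|a|\,\{\max(\alpha\gamma\xi/a,\,0)\}^{\rho/(1+\rho)}.
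\]
\end{theorem}

\noindent In (ii), $K/n$ may tend to zero as slowly as one wishes. The limit is
positive with probability $\alpha$ if $a>0$, and with probability $\beta$ if
$a<0$. For selection rules that can be computed from the data, we have the
following dichotomy.

\begin{corollary}\label{C1}
Assume {\rm[A1]--[A3]}.

\noindent{\rm(i)} Let $\gamma_1<\gamma_2$, let $\widetilde\gamma$ be any
estimator with $\sqrt K(\widetilde\gamma-\gamma_1)=O_\bP(1)$, and let
$\widehat k$ minimize $|\hg_k-\widetilde\gamma|$ over $1\leq k\leq K$. Then
$\sqrt K(\hg_{\widehat k}-\widetilde\gamma)\toP0$.

\noindent{\rm(ii)} If $\gamma_1\geq\gamma_2$, there is no sequence of rv's
$\widehat k\in\{1,\dots,K\}$ for which
$\sqrt K(\hg_{\widehat k}-\gamma_1)=O_\bP(1)$.
\end{corollary}

\section{\textbf{Application to Burr's model}}\label{sec3}

\noindent The simulations of Haouas et al.\ (2016) use
$\overline\bF(x)=(1+x^{1/\delta})^{-\delta/\gamma_1}$ and
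$\overline\bG(x)=(1+x^{1/\delta})^{-\delta/\gamma_2}$. Here
$\mathbb U_\bF(t)=(t^{\gamma_1/\delta}-1)^\delta$, so [A1] holds with
$\rho=\gamma_1/\delta$ and $a=\gamma_1$. Also $p=\alpha$, so the transition
occurs when half of the data are lost.\medskip

\noindent For $p>1/2$, condition [A3] allows $K$ of order
$n^{2p\rho/(1+2p\rho)}$, at which bias and standard error are balanced. Theorem
\ref{T1} says that the error of the oracle is then of the order of the cube of
the usual error. Condition (\ref{add}) excludes this order of $K$ when
$\rho\geq1$, as is the case in those simulations. Relation (\ref{plot}) below,
at $t=1$, shows that under [A1]--[A3] asymptotic normality holds without
(\ref{add}).\medskip

\noindent For $p<1/2$, Theorem \ref{T3}(ii) says that, with limiting probability
$p$, no $k\leq K$ gives an error of smaller order than
$(n^{-p}\log n)^{\rho/(1+\rho)}$. Other estimators can do better. Take
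$\rho\leq1$. The observed $X_i$ and $Y_i$ have the tails $\overline\bF^{1/p}$
and $p^{-1}\overline\bG\,(1-\beta\overline\bF)$, with second-order parameters
$-p\rho$ and $-\rho\gamma_2/\gamma_1<-p\rho$. By Hall (1982), Hill estimators
with suitable sample fractions estimate both $\gamma$ and $\gamma_2$ with error
$O_\bP(n^{-p\rho/(1+2p\rho)})$. The same rate follows for the estimator of
Gardes and Stupfler, which uses $1/\gamma_1=1/\gamma-1/\gamma_2$. Since $2p<1$,
this is smaller than $v_n$ by a power of $n$.

\section{\textbf{Proofs}}\label{sec4}

\noindent We write $f_1\approx f_2$ on a set if $f_1/f_2\rightarrow1$ uniformly
on that set, in probability when the functions are random. The letter $c$
denotes constants that do not depend on $n$, and ``whp'' means with probability
tending to one. We use the martingale central limit theorem (Rebolledo, 1980) in
the following form. Martingales that start at zero, whose jumps are bounded by
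constants tending to zero, and whose predictable brackets converge in
probability to continuous deterministic functions, converge weakly to the
Gaussian martingale with those brackets.

\subsection{The estimator as a jump process}

Only [A1] and [A2] are used in this subsection. For $0<s\leq2K$ and large $n$,
put
\[
x_s:=\mathbb U_F(n/s),\quad r(s):=nC(x_s),\quad
\eta(s):=-\frac{d}{ds}\log x_s,\quad\kappa:=\alpha b(1).
\]
From $dF=C\,d\bF/\bF$ and $x_s=\mathbb U_\bF(1/b(s))$ we get
\begin{equation}
b'=(1-b)/r,\qquad b\eta=\{\gamma_1+\bA(1/b)\}b'.\label{exact}
\end{equation}
Both $\overline\bF$ and $\overline\bG$ are asymptotic to multiples of powers, so
$\overline F\sim\alpha p^{-1}\overline\bF\,\overline\bG$ at infinity. Hence, on
$(0,2K]$,
\begin{equation}
b\approx\kappa s^\alpha/\alpha,\qquad b'\approx1/r\approx\kappa s^{-\beta},\qquad
\eta\approx\gamma/s,\label{det}
\end{equation}
and $b(2K)\rightarrow0$.\medskip

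\noindent The points $s_k:=n\overline F(X_{n-k+1:n})$ are uniform order
statistics on $(0,n)$. Any fixed number of them converge in law to
$\Gamma_1,\Gamma_2,\dots$, and $s_k\approx k$ on $m\leq k\leq2K$ whenever
$m\rightarrow\infty$. Define
\[
N(s):=\#\{k:s_k\leq s\},\qquad R(s):=\#\{i:X_i\leq x_s<Y_i\},\qquad\theta:=R/r .
\]
Let $\mathcal F_s$ be the usual filtration that reveals the $X_i$ and $Y_i$
lying in $[x_s,\infty)$. Given $Y_i$, the rv $X_i$ has reverse hazard $d\bF/\bF$
below $Y_i$. Therefore $M(s):=N(s)-\int_0^s\theta(v)dv$ is a martingale with
bracket $\int_0^s\theta(v)dv$ (Keiding and Gill, 1990).\medskip

\noindent Let $B(s):=1-\prod_{s_k\leq s}\{1-1/R(s_k)\}$. Its jump at $s_k$ is
the mass that $\bF_n$ gives to $X_{n-k+1:n}$. Put
\[
D:=\frac{B-b}{\kappa},\qquad
S(s):=\frac{1}{\gamma_1\kappa}\int_0^sB\eta\,dv-\frac{B(s)}{\kappa},\qquad
V(s):=s^\beta S(s),
\]
and $w(s):=s^\beta B(s-)/(\gamma_1\kappa)$. Since
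$\int_0^sB\eta\,dv=\int_{(0,s)}\log(x_v/x_s)\,dB(v)$, we have
\begin{equation}
\hg(x_s)-\gamma_1=V(s-)/w(s)\quad(s>s_1),\qquad\hg_k=\hg(x_{s_{k+1}}).\label{err}
\end{equation}
The function $s\mapsto\hg(x_s)$ is strictly increasing on each $(s_k,s_{k+1}]$,
so each such interval contributes at most one to $\Zn$. By (\ref{exact}),
\begin{equation}
S(s)=\frac1{\gamma_1}\int_0^sD\eta\,dv-D(s)+Q(s),\label{SD}
\end{equation}
where, uniformly on $(0,2K]$,
\begin{equation}
Q(s):=\frac1{\gamma_1\kappa}\int_0^s\bA(1/b)\,b'\,dv
=\frac{a+o(1)}{\gamma(1+\rho)}\,s^\alpha b(s)^\rho .\label{Q}
\end{equation}
Finally,
\begin{equation}
dV=q\,ds-j\,dN=\mu\,ds-j\,dM,\label{dyn}
\end{equation}
with the adapted, left-continuous coefficients
\[
q:=w\eta+\frac{\beta V(s-)}{s},\qquad
j:=\frac{s^\beta\{1-B(s-)\}}{\kappa R(s)},\qquad\mu:=q-j\theta .
\]
We set $j:=0$ where $R=0$.

\begin{lemma}\label{L1}
{\rm(i)} For each $\varepsilon>0$, $\theta\approx j\approx1$ on
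$[\varepsilon,2K]$. Moreover,
$\sup_{s\leq1}|D(s)|+\int_0^1|D(v)|\,dv/v=O_\bP(1)$.

\noindent{\rm(ii)} There are a stopping time $\tau\in[1,2K]$, equal to $2K$ whp,
and constants $\epsilon_n\rightarrow0$ such that $|\theta-1|$ and $|j-1|$ are at
most $\epsilon_n$ on $(1,\tau]$. On $[1,\tau]$,
\begin{equation}
\frac{D(s)}{1-b(s)}=\frac{D(1)}{1-b(1)}+\widetilde D(s),\qquad
\widetilde D(s):=\int_1^{s\wedge\tau}\frac{v^{-\beta}j(v)}{1-b(v)}\,dM(v).
\label{mart}
\end{equation}
{\rm(iii)} If $m=m_n\rightarrow\infty$, then $w\approx s/\gamma$ and $q\approx1$
on $[m,2K]$. On this interval, whp,
\begin{equation}
|\mu(s)|\leq c\,s^{-\alpha}\{|D(s-)|+|S(s-)|\}+c\,b(s)^\rho.\label{mu}
\end{equation}
{\rm(iv)} One can choose $m\rightarrow\infty$ with $m\leq\log K$ such that, whp,
\[
1\leq N(m)\leq\log K\quad\text{and}\quad
\min_{k\leq N(m)}|\hg_k-\gamma_1|\geq1/\log K .
\]
\end{lemma}

\begin{proof}
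(i) The ratio of the uniform empirical df to the identity is $O_\bP(1)$
uniformly on $(0,1]$. It tends to one in probability, uniformly on $[u_n,1]$, if
$nu_n\rightarrow\infty$ (see Wellner, 1978). Now
$R(s)=\#\{i:Y_i>x_s\}-N(s-)$. For $s\geq\varepsilon$ the first term has mean
$r(s)+s\geq r(\varepsilon)\rightarrow\infty$, and
$s/r(s)\approx\alpha b(s)\rightarrow0$. Hence $\theta\approx1$. As
$1/s_1=O_\bP(1)$, whp $B(2K)\leq2\kappa\sum_{s_k\leq2K}s_k^{-\beta}$, and the
mean of this bound tends to zero. Thus $j\approx1$, and the jump of $B$ at $s_k$
is $\approx\kappa s_k^{-\beta}$ for $s_k\leq2K$. The last assertion follows from
this, from (\ref{det}), and from $B=0$ on $(0,s_1)$.

(ii) By (i), we may let $\epsilon_n\rightarrow0$ slowly and stop when one of the
two bounds first fails. Where $R>0$ we have
$dD=s^{-\beta}j\,dM-(D/r)\,ds$, while $(1-b)'=-(1-b)/r$. This gives
(\ref{mart}).

(iii) Doob's inequality gives
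\begin{equation}
\bE\sup_{T_1\leq s\leq T_2}|\widetilde D(s)-\widetilde D(T_1)|^2
\leq c\int_{T_1}^{T_2}v^{-2\beta}dv.\label{doob}
\end{equation}
The sum of $T^{-\alpha}\int_1^Tv^{-2\beta}dv$ over $T=2,4,8,\dots$ is finite.
Hence $|D(s)|\leq O_\bP(1)s^{\alpha/2}$ on $[1,2K]$, and by (\ref{SD}) the same
holds for $S-Q$. On $[m,2K]$ it follows that $B(s-)\approx b(s)$ and that
$V(s-)/s\rightarrow0$ uniformly in probability. So $w\approx s/\gamma$ and
$q\approx1$. Where $R>0$, (\ref{exact}) yields
\[
\mu=s^\beta\{D(s-)(\eta/\gamma_1+1/r)+Q'\}+\beta V(s-)/s,
\]
and (\ref{mu}) follows from (\ref{det}).

(iv) For fixed $k$, the proof of (i) and (\ref{det}) give
\[
\hg_k\toD\gamma\sum_{i\leq k}\Gamma_i^{-\beta}\log(\Gamma_{k+1}/\Gamma_i)
\Big/\sum_{i\leq k}\Gamma_i^{-\beta}.
\]
The limit is strictly increasing in $\Gamma_{k+1}$, so its law has no atom. For
fixed $m$, the probability of the event in (iv) therefore tends to $1-e^{-m}$. A
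diagonal choice of $m$ completes the proof.
\end{proof}

\noindent From now on, $m$ is the sequence in (iv) unless we say otherwise.

\subsection{Small values of the jump process}

By Lemma \ref{L1}, $V$ rises with slope close to one and makes downward jumps of
size close to one, at a rate close to one. The next lemma describes the time
that it spends in arbitrarily short intervals. The proof combines Tanaka's
argument with the balance between upcrossings and downcrossings used in queueing
theory (Brill and Posner, 1977). Fix a smooth even probability density $\varphi$
supported in $[-1,1]$, and let $\varphi_h(x):=\varphi(x/h)/h$.

\begin{lemma}\label{L2}
Let $T\geq1$, $\Lambda\geq1$ and $\epsilon\leq1/4$. Let $I=(t_0,t_1]$ be an
interval of length at most $2T$ whose endpoints are stopping times. Suppose
that, on $I$,
\[
|q-1|,\ |j-1|,\ |\theta-1|\leq\epsilon,\qquad|\mu|\leq\Lambda/\sqrt T .
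\]
Put $Z(y):=\#\{s\in I:V(s-)=y\}$.

\noindent{\rm(i)} With an absolute constant $c$, for all $y$ and all integrable
$\phi$,
\[
\bE Z(y)\leq c\Lambda\sqrt T,\qquad
\bE\int_I|\phi(V)|\,ds\leq c\Lambda\sqrt T\,\|\phi\|_1 .
\]
{\rm(ii)} If $T\rightarrow\infty$, $\epsilon\rightarrow0$ and $\Lambda$ is
fixed, then
\begin{equation}
\sup_{0<z\leq1}\bE\Big|\frac1{2z}\int_I\one(|V|\leq z)\,\theta\,ds-Z(0)\Big|
=o(\sqrt T)\label{micro}
\end{equation}
and, for $0<h\leq1$ and a constant $c_\Lambda$ depending only on $\Lambda$,
\begin{equation}
\limsup\,\bE\Big|\frac{Z(0)}{\sqrt T}-\frac1T\int_I
\varphi_h\Big(\frac V{\sqrt T}\Big)ds\Big|\leq c_\Lambda\sqrt h.\label{macro}
\end{equation}
\end{lemma}

\begin{proof}
(i) A change of variables between successive jumps gives
\begin{equation}
\int_I\phi(V)\,q\,ds=\int\phi(y)Z(y)\,dy.\label{area}
\end{equation}
Write $V_-(s):=V(s-)$. For a Lipschitz function $f$, (\ref{dyn}) gives
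\begin{equation}
f(V(t_1))-f(V(t_0))=\int_If'(V)\mu\,ds+\int_I\{f(V_--j)-f(V_-)\}\,dM
+\mathcal R(f),\label{ito}
\end{equation}
where $\mathcal R(f):=\int_I\{f(V-j)-f(V)+jf'(V)\}\theta\,ds$. For
$f_y(x):=\max(x-y,0)$,
\begin{equation}
\mathcal R(f_y)=\int_I(j-V+y)\,\one(0<V-y<j)\,\theta\,ds.\label{tan}
\end{equation}
By (\ref{dyn}), $\bE|V(t_1)-V(t_0)|\leq c\Lambda\sqrt T$. Taking expectations in
(\ref{ito}) gives $\bE\mathcal R(f_y)\leq c\Lambda\sqrt T$. The integrand in
(\ref{tan}) is at least $3/16$ when $0<V-y\leq1/2$. So the mean time spent in
any interval of length $1/2$ is at most $c\Lambda\sqrt T$.

Arrivals at $y$ from below alternate with jumps from $[y,\infty)$ into
$(-\infty,y)$. Hence $Z(y)$ differs by at most one from
\[
Z^\ast(y):=\int_I\one(y\leq V_-<y+j)\,dN .
\]
Replacing $dN$ by $\theta\,ds$ shows that $\bE Z^\ast(y)\leq c\Lambda\sqrt T$.
This proves the first bound, and (\ref{area}) then gives the second.

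(ii) Write $\simeq$ between two rv's whose difference has $L^1$ norm
$o(\sqrt T)$. By (i) and (\ref{area}), uniformly over $\|\phi\|_1\leq1$,
\begin{equation}
\int_I\phi(V)\,\theta\,ds\simeq\int\phi(y)Z(y)\,dy.\label{area2}
\end{equation}
The difference between $Z^\ast(y)$ and its compensator has second moment
$\bE Z^\ast(y)=O(\sqrt T)$. By (i), replacing $j$ by $1$ in the compensator costs
$O(\epsilon\sqrt T)$. Thus $Z(y)\simeq\int_0^1Z(y+z)\,dz$, uniformly in
$y\in\mathbb R$. Iterating a fixed number $l$ of times gives
$Z(y)\simeq\int Z(y+z)u_l(z)\,dz$, where $u_l$ is the density of a sum of $l$
independent uniform rv's on $(0,1)$. This density is unimodal, so
$\|u_l(\cdot-y)-u_l\|_1\leq2|y|\max u_l$. Consequently,
\[
\sup_{|y|\leq1}\bE|Z(y)-Z(0)|\leq c\Lambda\sqrt T\max u_l+o(\sqrt T).
\]
Since $\max u_l\rightarrow0$ as $l\rightarrow\infty$, we get $Z(y)\simeq Z(0)$
uniformly in $|y|\leq1$. Together with (\ref{area2}) this proves (\ref{micro}).
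With (\ref{tan}) it also gives
\[
\mathcal R(f_0)\simeq\int_0^1(1-y)Z(y)\,dy\simeq Z(0)/2 .
\]
Now let $d:=h\sqrt T$ and $f^\ast:=f_0\ast\varphi_d$, whose second derivative is
$\varphi_d$. By Taylor's formula,
\[
\mathcal R(f^\ast)=\frac12\int_I\varphi_d(V)\,ds+O(\epsilon T/d+T/d^2)
\simeq\frac1{2\sqrt T}\int_I\varphi_h(V/\sqrt T)\,ds .
\]
The function $f:=f^\ast-f_0$ vanishes outside $[-d,d]$, with $|f|\leq d$ and
$|f'|\leq1$. Apply (\ref{ito}) to $f$, and use (i) to bound the drift and the
bracket of the martingale. We obtain
\[
\bE|\mathcal R(f)|\leq2d+c\Lambda^2d+c\{\Lambda\sqrt T(d+2)\}^{1/2}.
\]
Dividing by $\sqrt T$ proves (\ref{macro}).
\end{proof}

\noindent For an interval $I\subset(m,2K]$, let $Z_I$ be the number of $s\in I$
with $V(s-)=0$. For an accuracy $\zeta>0$, put
\[
H_I:=\int_I\one(|V_-|\leq\zeta w)\,dN,\qquad
\widetilde H_I:=\int_I\one(|V|\leq\zeta w)\,\theta\,ds .
\]
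By (\ref{err}), whp $H_I$ is the number of $k$ with $s_{k+1}\in I$ and
$|\hg_k-\gamma_1|\leq\zeta$. For a stopping time $t_0\geq m$, the process
\begin{equation}
\Psi(s):=\one(H_{(t_0,s]}=0)\exp\widetilde H_{(t_0,s]}\label{Psi}
\end{equation}
satisfies $d\Psi=-\Psi_-\one(|V_-|\leq\zeta w)\,dM$ after $t_0$. It is a
nonnegative local martingale starting at one, so for $I=(t_0,t_1]$,
\begin{equation}
\bP(H_I=0,\ \widetilde H_I\geq z)\leq e^{-z}.\label{void}
\end{equation}

\noindent To apply Lemma \ref{L2} we localize. Let $\Lambda(s)\geq1$ be a
continuous nonincreasing function on $(0,2K]$ such that $s^{1/4}\Lambda(s)$ is
nondecreasing. By Lemma \ref{L1} we may enlarge $\epsilon_n\rightarrow0$ so that
whp $q$, $j$, $\theta$ and $\gamma w/s$ all stay within $\epsilon_n$ of one on
$[m,2K]$. Let $\tau_\Lambda$ be the infimum of the times after $m$ at which one
of these bounds, or the bound $|\mu(s)|\leq\Lambda(s)/\sqrt s$, fails. If none
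fails, let $\tau_\Lambda:=2K$. By left-continuity, all the bounds hold on
$(m,\tau_\Lambda]$. For $m\leq T\leq2K$ and $I=(m,T\wedge\tau_\Lambda]$, apply
Lemma \ref{L2}(i) to the intersections of $I$ with the blocks
$(2^{-i-1}T,2^{-i}T]$ and sum over $i$. This gives
\begin{equation}
\bE Z_I\leq c\Lambda(T)\sqrt T,\qquad
\bE H_I=\bE\widetilde H_I\leq c\Lambda(T)\,\zeta T^{3/2}.\label{dyadic}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

\emph{The Gaussian limit.} Let $\nu:=(2\alpha-1)/4\in(0,1/4)$. The sum of
$(KT)^{-2\nu}\int_1^Tv^{-2\beta}dv$ over dyadic $T\leq4K$ is bounded. By
(\ref{doob}), (\ref{SD}), (\ref{Q}) and [A3], on $[1,2K]$,
\begin{equation}
|D(s)|+|S(s)|\leq O_\bP(1)(Ks)^\nu=O_\bP(1)\,s^{\alpha-1/2}(K/s)^\nu.\label{wt}
\end{equation}
Take $\Lambda(s):=\Lambda_0(2K/s)^{1/4}$. By (\ref{mu}) and (\ref{wt}),
\begin{equation}
\lim_{\Lambda_0\rightarrow\infty}\liminf_{n\rightarrow\infty}
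\bP(\tau_\Lambda=2K)=1.\label{loc}
\end{equation}
Let $W_n(t):=K^{-1/2}\int_{(1,Kt\wedge\tau]}dM$ for $0\leq t\leq2$, and put
$\widetilde D:=0$ on $[0,1]$. By the martingale central limit theorem,
$(W_n,K^{1/2-\alpha}\widetilde D(K\cdot))$ converges weakly to
$(\bW,\int_0^\cdot v^{-\beta}d\bW(v))$. We insert this in (\ref{SD}), using
(\ref{wt}) and Lemma \ref{L1}(i) for the part of the integral near zero. After
an exchange of the order of integration, we obtain
\begin{equation}
\big(W_n,\ V(K\cdot)/\sqrt K\big)\toD(\bW,\bV)\quad
\text{uniformly on }[0,2].\label{fclt}
\end{equation}
By (\ref{err}), for each $u>0$,
\begin{equation}
\sqrt K\,(\hg_{\lfloor Kt\rfloor}-\gamma_1)\toD\gamma\bV(t)/t\quad
\text{uniformly on }[u,1].\label{plot}
\end{equation}
At $t=1$ the limit is normal with mean $a\lambda/(1+\rho)$ and variance
$\sigma^2$.\medskip

\noindent\emph{The local time.} We have $d\bV=-d\bW+\mathbf m(t)\,dt$, where
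$\mathbf m$ is adapted, continuous on $(0,2]$, and
$\bE|\mathbf m(t)|=O(t^{-1/2})$. Hence the local time of $\bV$ is finite and
jointly continuous in time and level (Revuz and Yor, 1999, Theorem VI.1.7). As
$t\downarrow0$, $\bV(t)/\sqrt t$ converges in law to a nondegenerate normal rv.
By Blumenthal's zero-one law, almost surely,
\begin{equation}
\limsup_{t\downarrow0}\bV(t)/\sqrt t\geq1,\qquad
\liminf_{t\downarrow0}\bV(t)/\sqrt t\leq-1.\label{osc}
\end{equation}
So the first zero $t_u$ of $\bV$ after $u$ is smaller than one with probability
tending to one as $u\downarrow0$. Tanaka's formula gives
\[
L_t-L_{t_u}\geq\int_{t_u}^t\operatorname{sgn}(\bV)\,d\bW
-\int_{t_u}^t|\mathbf m|\,dv .
\]
The first integral is a Wiener process started at time $t_u$, and the second is
$O(t-t_u)$. The right side is therefore positive at times arbitrarily close to
$t_u$. Thus $L_1>0$ almost surely.\medskip

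\noindent\emph{The number of zeros.} For $0<u<v\leq2$, apply (\ref{macro}) with
$T=K$ to $(Ku,Kv]\cap(m,\tau_\Lambda]$. Let $n\rightarrow\infty$, then
$h\downarrow0$, then $\Lambda_0\rightarrow\infty$. By (\ref{fclt}) and
(\ref{loc}),
\begin{equation}
Z_{(Ku,Kv]}/\sqrt K\toD L_v-L_u,\label{ZL}
\end{equation}
jointly with $W_n$ and jointly for finitely many pairs $(u,v)$. By
(\ref{dyadic}), $\bE Z_{(m,Ku\wedge\tau_\Lambda]}\leq c\Lambda_0u^{1/4}\sqrt K$.
The interval $(s_1,m]$ contributes at most $N(m)\leq\log K$ to $\Zn$ whp. Since
$s_{K+1}/K\toP1$ and $L$ is continuous, $\Zn/\sqrt K\toD L_1$.\medskip

\noindent\emph{The smallest error.} Take $\zeta:=yK^{-3/2}$. On $(Ku,Kv]$, whp,
$\zeta w$ lies between $(1-\epsilon_n)yu/(\gamma\sqrt K)$ and
$(1+\epsilon_n)yv/(\gamma\sqrt K)$. By (\ref{micro}) and (\ref{loc}),
\[
\frac{2yu}{\gamma}\frac{Z_{(Ku,Kv]}}{\sqrt K}-o_\bP(1)\leq\widetilde H_{(Ku,Kv]}
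\leq\frac{2yv}{\gamma}\frac{Z_{(Ku,Kv]}}{\sqrt K}+o_\bP(1).
\]
Fix $v\in(0,2]$ and put $I:=(m,Kv]$. We sum these inequalities over finer and
finer partitions, using (\ref{ZL}), and we use (\ref{dyadic}) near the origin.
The result is
\begin{equation}
(W_n,\widetilde H_I)\toD(\bW,\Phi),\qquad
\Phi:=\frac{2y}\gamma\int_0^vt\,dL_t.\label{comp}
\end{equation}

It remains to pass from $\widetilde H_I$ to $H_I$. Fix $z>0$. Take the process
(\ref{Psi}) with $t_0=m$, and stop it at $Kv$ or when $\widetilde H$ reaches
$z$, whichever comes first. It is then a martingale bounded by $e^z$; call its
final value $\Psi_n$. For a step function $\phi$ on $[0,2]$, put
$\phi_K(s):=\phi(s/K)/\sqrt K$ and
\[
\Xi_n:=\exp\Big\{i\int_0^2\phi\,dW_n
-\int_1^\tau(e^{i\phi_K}-1-i\phi_K)\,\theta\,ds\Big\}.
\]
This is the final value of the martingale that starts at one and solves
$d\Xi=\Xi_-(e^{i\phi_K}-1)\,dM$ on $(1,\tau]$. That martingale is bounded
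uniformly in $n$, and its bracket with the stopped $\Psi$ is at most
$cze^z/\sqrt K$ in modulus. Hence $\bE\{(\Psi_n-1)\Xi_n\}\rightarrow0$. The
second integral in $\Xi_n$ is bounded and converges in probability to a
constant, so
\[
\bE\Big\{(\Psi_n-1)\exp\Big(i\int_0^2\phi\,dW_n\Big)\Big\}\rightarrow0 .
\]
Every subsequential weak limit $(\bW,\Phi,\Psi_\infty)$ of
$(W_n,\widetilde H_I,\Psi_n)$ thus satisfies $\bE(\Psi_\infty\mid\bW)=1$. Let
$\chi$ be continuous with values in $[0,1]$, equal to one on $[0,z/2]$ and to
zero on $[z,\infty)$. Since $\Phi$ is a function of $\bW$,
\[
\bE\{\one(H_I=0)\chi(\widetilde H_I)\}
=\bE\{\Psi_ne^{-\widetilde H_I}\chi(\widetilde H_I)\}
\rightarrow\bE\{e^{-\Phi}\chi(\Phi)\}.
\]
Letting $z\rightarrow\infty$ and using (\ref{comp}) gives
$\bP(H_I=0)\rightarrow\bE e^{-\Phi}$. By Lemma \ref{L1}(iv), whp the event
$\En>\zeta$ coincides with $H_{(m,s_{K+1}]}=0$. We conclude by letting $v$ tend
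to one from both sides.\qed

\subsection{Proof of Theorem \ref{T2}}

Now $\alpha=\beta=1/2$. Put $\ell:=\log(2K)$ and $T_t:=(2K)^t$ for
$0\leq t\leq1$. The martingale $\ell^{-1/2}\widetilde D(T_t)$ has jumps at most
$2\ell^{-1/2}$, and its bracket tends to $t$. So it converges weakly to $\bW$.
By [A3] and (\ref{Q}), $Q$ is bounded. Hence (\ref{SD}) gives
\begin{equation}
\ell^{-3/2}S(T_t)\toD\bJ(t)/2\quad\text{uniformly on }[0,1].\label{ibm}
\end{equation}
With $\Lambda(s):=\ell^2$, (\ref{mu}) shows that $\tau_\Lambda=2K$ whp. Also, by
(\ref{err}),
\begin{equation}
\En\leq|\hg_K-\gamma_1|=O_\bP(\ell^{3/2}K^{-1/2}).\label{triv}
\end{equation}

We need some properties of $g$. The argument for (\ref{osc}), applied to
$t^{-3/2}\bJ(t)$, shows that $g>0$ almost surely. Since $\bP(\bJ(t)=0)=0$ for
$t>0$, the law of $g$ has no atom. By Bulinskaya's theorem, a process with
continuously differentiable paths and uniformly bounded marginal densities has
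almost surely no zero at which its derivative vanishes (Cram\'er and Leadbetter,
1967, Section 4.5). This applies to $\bJ$ on each $[u,1]$ with $u>0$, so $\bJ$
changes sign at $g$. As Wiener measure has full support, $g$ falls in each open
subinterval of $(0,1)$ with positive probability. Now fix $t\in(0,1)$.\medskip

\noindent\emph{Lower bound on the error.} We claim that, with probability at
least $\bP(g<t)-o(1)$,
\begin{equation}
\Zn\leq\ell^3\,T_t^{1/2}\quad\text{and}\quad
\En\geq\min\big(\ell K^{-1/2},\ \ell^{-3}T_t^{-3/2}\big).\label{claimA}
\end{equation}
The event $g<t$ means that $\min_{[t,1]}|\bJ|>0$. By (\ref{ibm}),
$|S|\geq\ell^{5/4}$ on $[T_t,2K]$ with probability at least $\bP(g<t)-o(1)$. In
that case, whp, $|\hg(x_s)-\gamma_1|\geq\ell K^{-1/2}$ on $(T_t,2K]$. For
$I=(m,T_t\wedge\tau_\Lambda]$ and $\zeta=\ell^{-3}T_t^{-3/2}$, (\ref{dyadic})
gives $\bE Z_I\leq c\ell^2T_t^{1/2}$ and $\bE H_I\leq c/\ell$. Markov's
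inequality and Lemma \ref{L1}(iv) now give (\ref{claimA}).\medskip

\noindent\emph{Upper bound on the error.} We claim that, with probability at
least $\bP(g>t)-o(1)$,
\begin{equation}
\Zn\geq\ell^{-4}T_t^{1/2}\quad\text{and}\quad\En\leq\ell^4\,T_t^{-3/2}.
\label{claimB}
\end{equation}
Let $t_0:=\inf\{s\geq T_t:|V(s)|\leq2\}\wedge2K$ and
$\Omega_n:=\{t_0\leq K/3,\ t_0<\tau_\Lambda\}\in\mathcal F_{t_0}$. If $g>t$, then
$\bJ$ takes both signs on a compact subinterval of $(t,1)$. The jumps of $V$ on
$(m,\tau_\Lambda]$ are smaller than two, so $V$ cannot change sign there without
entering $[-2,2]$. By (\ref{ibm}),
$\liminf\bP(\Omega_n)\geq\bP(g>t)>0$.

We work conditionally on $\Omega_n$. This preserves the martingale property
after $t_0$, as well as all statements that hold whp. Put $T:=T_t/\ell^6$ and
$I:=(t_0,(t_0+T)\wedge\tau_\Lambda]$. Then whp $I$ has length $T$ and ends before
$s_{K+1}$. On $I$ we have $|\mu|\leq\ell^{-1}T^{-1/2}$. By (\ref{dyn}) and the
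martingale central limit theorem, $V(t_0+T\cdot)/\sqrt T$ converges weakly on
$[0,1]$ to a Wiener process. By (\ref{macro}), $Z_I/\sqrt T$ converges in law to
the local time of that process at zero, which is positive. Since
$\sqrt T=\ell^{-3}T_t^{1/2}$, the first inequality in (\ref{claimB}) follows.

Take $\zeta:=\ell^4T_t^{-3/2}$. On $I$ we have
$\zeta w\geq z:=\ell^4T_t^{-1/2}/(2\gamma)$, where $z\rightarrow0$ and
$z\sqrt T\rightarrow\infty$. By (\ref{micro}),
\[
\widetilde H_I\geq2z\{Z_I-o_\bP(\sqrt T)\}\toP\infty .
\]
By (\ref{void}), $H_I\geq1$ whp. This proves (\ref{claimB}).\medskip

\noindent We have $\log T_t/\log K\rightarrow t$ and
$\log\ell/\log K\rightarrow0$, and the df of $g$ is continuous. So
(\ref{triv}), (\ref{claimA}) and (\ref{claimB}), for all $t\in(0,1)$, give both
limit laws. The last assertion follows by letting $t\uparrow1/3$ in
(\ref{claimA}) and $t\downarrow1/3$ in (\ref{claimB}).\qed

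\subsection{Proof of Theorem \ref{T3}}

Now $2\beta>1$, so the right side of (\ref{doob}) is at most $cT_1^{1-2\beta}$.
For fixed $T$, the proof of Lemma \ref{L1}(i) gives
$D(T)\toD\sum_{\Gamma_i\leq T}\Gamma_i^{-\beta}-T^\alpha/\alpha$. With
(\ref{mart}), these two facts show that $\xi_n:=D(2K)\toD\xi$ and
$\sup_{s\leq2K}|D(s)|=O_\bP(1)$. They also show that, for every sequence
$m\rightarrow\infty$ with $m\leq K$,
\[
\sup_{\log m\leq s\leq2K}|D(s)-\xi_n|\toP0 .
\]
Split the integral in (\ref{SD}) at $\log m$. The lower part is
$O_\bP(\log\log m)$, so $S(s)-Q(s)=\{\alpha\xi_n+o_\bP(1)\}\log s$ uniformly on
$[m,2K]$. By (\ref{err}) and (\ref{Q}), uniformly on $(m,2K]$,
\begin{equation}
\hg(x_s)-\gamma_1=\{\alpha\gamma\xi_n+o_\bP(1)\}\frac{\log s}{s^\alpha}
+\frac{a+o_\bP(1)}{1+\rho}\,b(s)^\rho.\label{rigid}
\end{equation}
The same rv $\xi_n$ appears at all these thresholds, and $1/\xi_n=O_\bP(1)$.
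\medskip

\noindent(i) Under [A3] we have $b(s)^\rho\leq cs^{-\alpha}$, so the second term
of (\ref{rigid}) is absorbed in the first. Thus whp $\hg(x_s)\neq\gamma_1$ on
$(m,2K]$, and $\Zn\leq N(m)\leq2m$. As $m$ may grow arbitrarily slowly,
$\Zn=O_\bP(1)$. Next take $m$ as in Lemma \ref{L1}(iv). The indices $k\leq N(m)$
have errors at least $1/\log K$ whp, and $s^{-\alpha}\log s$ decreases on
$(m,\infty)$ for large $n$. Hence both $\En$ and $|\hg_K-\gamma_1|$ equal
$\{\alpha\gamma|\xi_n|+o_\bP(1)\}K^{-\alpha}\log K$.\medskip

\noindent(ii) Again the indices $k\leq N(m)$ can be ignored, since
$v_n\log K\rightarrow0$. Put $y:=b(s)\{b(1)\log n\}^{-1/(1+\rho)}$, which is
$\approx c\,(s/k_\ast)^\alpha$. Fix $\varepsilon\in(0,1)$. On
$[\varepsilon k_\ast,k_\ast/\varepsilon]$ we have $s^{-\alpha}\approx b(1)/b(s)$
and $\log s\approx\rho(1+\rho)^{-1}\log n$. There (\ref{rigid}) becomes
\[
\frac{\hg(x_s)-\gamma_1}{v_n}=\psi_n(y)+o_\bP(1),\qquad
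\psi_n(y):=\frac{\rho\alpha\gamma\xi_n/y+ay^\rho}{1+\rho}.
\]
The points $s_k/k_\ast$, $k\leq K$, become dense in
$[\varepsilon,1/\varepsilon]$. Recall that $s^{-\alpha}\log s$ decreases and $b$
increases. So on $(m,\varepsilon k_\ast]$, whp, the first term of (\ref{rigid})
is at least a constant times $|\xi_n|\varepsilon^{-\alpha}v_n$ in absolute
value, while the second is at most $c\varepsilon^{\alpha\rho}v_n$. On
$[k_\ast/\varepsilon,2K]$ the second is at least a constant times
$\varepsilon^{-\alpha\rho}v_n$, while the first is at most
$c|\xi_n|\varepsilon^\alpha v_n$. These constants do not depend on
$\varepsilon$. Letting $\varepsilon\downarrow0$, we get
\[
\En/v_n=\min_{y>0}|\psi_n(y)|+o_\bP(1).
\]
If $a\xi_n<0$, the minimum is zero. If $a\xi_n>0$, it is attained at
$y^{1+\rho}=\alpha\gamma\xi_n/a$ and equals $|a|y^\rho$.\qed

\subsection{Proof of Corollary \ref{C1}}

(i) Fix $y_0>0$. By (\ref{osc}), the range of the continuous function
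$\gamma\bV(t)/t$ on $[u,1]$ contains $[-y_0,y_0]$ with probability tending to
one as $u\downarrow0$. Hence (\ref{plot}) gives
\[
\sup_{|y|\leq y_0}\ \min_{k\leq K}\big|\sqrt K(\hg_k-\gamma_1)-y\big|\toP0 .
\]
Take $y=\sqrt K(\widetilde\gamma-\gamma_1)$, which is stochastically bounded.

(ii) By Theorems \ref{T2} and \ref{T3}(i), $\sqrt K\,\En$ is not stochastically
bounded.\qed\bigskip

\noindent\textbf{Concluding note}\medskip

\noindent Under [A1]--[A3], the two restrictions in the normality theorem of
Haouas et al.\ (2016) are of different kinds. Condition (\ref{add}) can be
dropped, whereas no random choice of $k\leq K$ restores the rate $\sqrt K$ when
$\gamma_1\geq\gamma_2$. When $\gamma_1<\gamma_2$, a data-driven $k$ reproduces
the limit law of any $\sqrt K$-consistent estimator. The smaller order
$K^{-3/2}$ is that of an oracle, and we do not claim it for a statistical
procedure. Our proofs use the differentiability in [A1], which Haouas et al.\ do
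not assume, and for $\gamma_1=\gamma_2$ our limit laws are on the logarithmic
scale only.

\section*{\textbf{References}}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Belzile, L.R., Davison, A.C. (2026). Choosing the threshold in extreme
value analysis. arXiv:2606.28540.
\item Benchaira, S., Meraghni, D., Necir, A. (2016). Tail product-limit process
for truncated data with application to extreme value index estimation.
\emph{Extremes} 19, 219--251.
\item Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.
\item Bertoin, J. (2022). Counting the zeros of an elephant random walk.
\emph{Trans. Amer. Math. Soc.} 375. arXiv:2105.09569.
\item Brill, P.H., Posner, M.J.M. (1977). Level crossings in point processes
applied to queues: single-server case. \emph{Oper. Res.} 25, 662--674.
\item Burridge, P., Guerre, E. (1996). The limit distribution of level crossings
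of a random walk, and a simple unit root test. \emph{Econometric Theory} 12,
705--723.
\item Coletti, C.F., Papageorgiou, I. (2021). Asymptotic analysis of the
elephant random walk. \emph{J. Stat. Mech.} arXiv:1910.03142.
\item Cram\'er, H., Leadbetter, M.R. (1967). \emph{Stationary and Related
Stochastic Processes}. Wiley.
\item Drees, H., de Haan, L., Resnick, S. (2000). How to make a Hill plot.
\emph{Ann. Statist.} 28, 254--274.
\item Drees, H., Jan{\ss}en, A., Resnick, S.I., Wang, T. (2020). On a minimum
distance procedure for threshold selection in tail analysis. \emph{SIAM J. Math.
Data Sci.} 2, 75--102.
\item Fang, Z. (2024). How often does a critical elephant random walk return to
origin. arXiv:2406.02399.
\item Gardes, L., Stupfler, G. (2015). Estimating extreme quantiles under random
truncation. \emph{TEST} 24, 207--227.
\item Hall, P. (1982). On some simple estimates of an exponent of regular
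variation. \emph{J. Roy. Statist. Soc. B} 44, 37--42.
\item Haouas, N., Necir, A., Meraghni, D., Brahimi, B. (2016). A Lynden-Bell
integral estimator for the tail index of right-truncated data with a random
threshold. arXiv:1611.05147.
\item Hill, B.M. (1975). A simple general approach to inference about the tail
of a distribution. \emph{Ann. Statist.} 3, 1163--1174.
\item Keiding, N., Gill, R.D. (1990). Random truncation models and Markov
processes. \emph{Ann. Statist.} 18, 582--602.
\item Lynden-Bell, D. (1971). A method of allowing for known observational
selection in small samples applied to 3CR quasars. \emph{Mon. Not. R. Astron.
Soc.} 155, 95--118.
\item Ma, X., Wang, J. (2020). Robust inference using inverse probability
weighting. \emph{J. Amer. Statist. Assoc.} 115, 1851--1860.
\item Mancer, S., Necir, A., Benchaira, S. (2021). Semiparametric tail-index
estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.
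\item Rebolledo, R. (1980). Central limit theorems for local martingales.
\emph{Z. Wahrsch. Verw. Gebiete} 51, 269--286.
\item Reiss, R.-D., Thomas, M. (2007). \emph{Statistical Analysis of Extreme
Values}, 3rd ed. Birkh\"auser.
\item Revuz, D., Yor, M. (1999). \emph{Continuous Martingales and Brownian
Motion}, 3rd ed. Springer.
\item Wellner, J.A. (1978). Limit theorems for the ratio of the empirical
distribution function to the true distribution function. \emph{Z. Wahrsch. Verw.
Gebiete} 45, 73--88.
\item Woodroofe, M. (1985). Estimating a distribution function with truncated
data. \emph{Ann. Statist.} 13, 163--177.
\item Worms, J., Worms, R. (2016). A Lynden-Bell integral estimator for extremes
of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.
\end{list}}

\end{document}
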